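# Difference-of-convex estimates for probability functions depending on a heterogeneous family of individually regular constraints

Claude

*Autonomous unpublished manuscript*

#### Abstract

A joint chance constraint bounds from below the probability that a system of random inequalities holds. Van Ackooij and Pérez-Aros proposed to obtain first order properties of this probability function by examining the inequalities one at a time. We show that a componentwise analysis also yields second order structure. Suppose that the log-density is smooth with Hessian bounded below, that each inequality is $C^2$ with a regular boundary, and that the largest curvature and speed of these boundaries obey a moment bound. Then the probability function is exactly a difference of convex functions. No convexity, radial transversality or joint constraint qualification is needed, and the family may be infinite. The number of constraints and the dimensions enter the estimates only through that moment. For Gaussian vectors and normalized regular polynomial constraints of fixed degree, the constants are dimension-free and polylogarithmic in the number of constraints. This gives a deterministic bound on the number of exact first order evaluations needed to reach approximate stationarity in a penalized problem.

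**2020 Mathematics Subject Classification** 90C15, 90C26, 49J52.

**Keywords** Stochastic optimization, chance constraints, difference-of-convex functions, Moreau envelope.

# 1 Introduction

Let $U\subseteq\mathbb R^n$ be an open convex set of decisions, $\xi\in\mathbb R^m$ a random vector, and $g_j:U\times\mathbb R^m\to\mathbb R$, $j\in J$, a family of constraints. A chance constraint asks that

$$\varphi(x):=\mathbb P[g_j(x,\xi)\le0\ \text{for all } j\in J]\tag{1}$$

be at least a level $p$. We write $k=|J|$ when $J$ is finite. Van Ackooij and Pérez-Aros [21] set out to deduce Lipschitz continuity and subgradient formulae for $\varphi$ from properties of each $g_j$ alone. We ask how much regularity such componentwise information can give.

Assume that $\xi$ has a density $e^{-W}$ with $\nabla^2W\preceq I$, and that each $g_j$ is $C^2$ with $\nabla_zg_j\ne0$ on its zero set. To each constraint we attach two slowly varying weights: $\kappa_j$ bounds the curvature of its boundary, and $v_j$ bounds the speed at which the boundary moves with $x$ (Assumption 4). Suppose that

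$$A^2:=\sup_{x\in U}\mathbb E\Big[\sup_j\kappa_j(x,\xi)^2\,\sup_jv_j(x,\xi)^2\Big]<\infty.\tag{2}$$

Theorem 11 states that, for an absolute constant $C$, the function $\varphi$ is $CA$-Lipschitz and there is a $CA$-Lipschitz function $\Psi$ such that

$$\Psi+(CA)^2\|\cdot\|^2+\varphi\quad\text{and}\quad\Psi+(CA)^2\|\cdot\|^2-\varphi\quad\text{are convex.}$$

Thus $\varphi$ is a difference of convex functions (DC), whatever the relative position of the boundaries. Locally, no smaller vector space contains all these probability functions (Proposition 16).

## 1.1 Relevance of second order information

A gradient formula supplies search directions. To bound the work of a deterministic method, one also needs to know how much the gradient can vary. For general Lipschitz functions there is no dimension-free bound of this kind [5].

Most of the theory of (1) is of first order. It covers surface integral formulae [15], constraints convex in $z$ [17], non-convex quadratic constraints [20, 21] and infinite families [19]. At second order, jointly convex constraints and a log-concave law make $\varphi$ log-concave [12], and twice differentiability is obtained in [18] for smooth data convex in $z$. DC algorithms have been applied to approximations of $\varphi$, built by smoothing the indicator function or by sampling [2, 9, 16]. Our result concerns $\varphi$ itself.

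Dimension-free first order estimates are known in Gaussian geometry. An intersection of $k$ half-spaces has Gaussian surface area $O(\sqrt{\log k})$, by an argument of Nazarov [7, 11]; see also [1]. For one polynomial inequality of degree $d$ the bound is $O(d)$ [6]. We know of no earlier second order estimate for non-convex systems that is uniform in the relative position of the constraints.

## 1.2 Discussion of obstacles and contributions

Three difficulties appear when $k>1$.

- Where two boundaries meet with an angle $\theta$ between their normals, the second derivative of $\varphi$ contains a factor $1/\sin\theta$. Componentwise assumptions cannot bound it, since boundaries may touch or coincide.
- This term has either sign. A concave kink appears when one boundary overtakes another, and a convex kink when a gap closes.
- For a few constraints one can write all boundaries locally as graphs in a common direction. The resulting constants depend on $k$ and $m$, and for infinite families no such direction need exist.

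We dominate the singular term by the second derivative of another function, namely the expected Moreau envelope of a penalty for the constraints. Its proximal map collapses a triangle of area proportional to $\sin\theta$ onto each point where two boundaries meet. On that triangle the envelope has a second derivative in $x$ proportional to $1/\sin^2\theta$. The product has the required size, and the envelope is convex up to a quadratic.

Bounding a surface measure by sweeping out disjoint normal segments is Nazarov's idea. Related devices are the Steiner formula for closed sets [3] and the concavity properties of parallel volumes [14]. The new step is to use the Moreau envelope as a control function for $\varphi$.

## 1.3 Organisation of the work

Section 2 fixes notation and assumptions. Section 3 computes the second variation when the constraint gradients are linearly independent. Section 4 builds the control function, removes the independence assumption and gives the main theorem. Section 5 treats polynomial, linear and convex constraints, and discusses sharpness. Section 6 derives the complexity bound.

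# 2 Background material

## 2.1 Notation

The letter $C$ denotes absolute constants, which we do not optimize. Subscripts indicate any further dependence. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Points of $U\times\mathbb R^m$ are written $q=(x,z)$, and derivatives without a subscript are taken in $q$. For $v\ge1$ we set

$$\|q\|_v^2:=v^2\|x\|^2+\|z\|^2.$$

We put $M(x):=\{z: g_j(x,z)\le0\text{ for all }j\}$. The standard normal distribution function is $\Phi$, and $\partial^{\mathsf C}$ is the Clarke subdifferential.

A function $\varphi$ is DC exactly when it has a *control function*, that is, a function $\psi$ such that both $\psi\pm\varphi$ are convex [22]. We use a quantitative version.

▶ **Definition 1.** We write $\varphi\in\mathrm{DC}(A)$ if $\varphi$ is $A$-Lipschitz on $U$ and there is an $A$-Lipschitz function $\Psi$ such that both $\Psi+A^2\|\cdot\|^2\pm\varphi$ are convex.

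Such a function is directionally differentiable and semismooth [10], and has a second order expansion almost everywhere [13, Chapter 13].

The class $\mathrm{DC}(A)$ is closed under pointwise limits, also along open convex domains increasing to $U$. To see this, normalize the functions $\Psi$ at one point and apply the Arzelà–Ascoli theorem.

## 2.2 The distribution

Throughout, $\xi$ has a density $f=e^{-W}$ with $W\in C^2(\mathbb R^m)$ and $\nabla^2W\preceq I$. Hence

$$f(z+\zeta)\ge f(z)\exp\big(-\langle\nabla W(z),\zeta\rangle-\tfrac12\|\zeta\|^2\big).\tag{3}$$

After a linear change of variables this covers non-degenerate Gaussian and Student vectors, and finite mixtures of non-degenerate Gaussians. We set

$$\mathcal Lg:=\Delta_zg-\langle\nabla W,\nabla_zg\rangle.$$

## 2.3 The componentwise assumption

▶ **Definition 2.** A pair of numbers $\kappa,v\ge1$ is *admissible* for a $C^2$ function $g$ at $q$ if $\eta:=\|\nabla_zg(q)\|>0$ and

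**a.** $\|\nabla_xg(q)\|\le v\eta$;

**b.** $\|\nabla_z^2g(q)\|_F\le\kappa\eta$ and $|\mathcal Lg(q)|\le\kappa\eta$;

**c.** $|\nabla^2g(q')[e,e]|\le\kappa\eta\|e\|_v^2$ for all $e\in\mathbb R^{n+m}$ and all $q'\in U\times\mathbb R^m$ with $\|q'-q\|_v\le1/\kappa$.

Admissible pairs exist whenever $\eta>0$. Increasing $\kappa$ or $v$ preserves admissibility.

▶ **Definition 3.** A *gauge* is a pair of continuous functions $\kappa,v:U\times\mathbb R^m\to[1,\infty)$ such that $\kappa(q')/\kappa(q)$ and $v(q')/v(q)$ lie in $[\frac12,2]$ whenever $\|q'-q\|_{v(q)}\le1/\kappa(q)$.

The componentwise maximum of finitely many gauges is a gauge. So is the product of a gauge with a constant larger than one.

▶ **Assumption 4.** Each $g_j$ is $C^2$ and has a gauge $(\kappa_j,v_j)$ whose value at every zero of $g_j$ is admissible for $g_j$ there. The number $A$ in (2) is finite.

Given a unit vector $h\in\mathbb R^n$, we put

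$$\eta_j:=\|\nabla_zg_j\|,\qquad\nu_j:=\frac{\nabla_zg_j}{\eta_j},\qquad w_j:=\frac{\langle\nabla_xg_j,h\rangle}{\eta_j}.$$

The angle between $\nu_i$ and $\nu_j$ is $\theta_{ij}\in[0,\pi]$. A dot denotes differentiation along a line $t\mapsto x+th$.

# 3 The second variation for independent constraints

Until Section 4.3 we work under the following temporary assumption in place of Assumption 4.

▶ **Assumption 5.** The $C^2$ functions $g_1,\dots,g_k$ have linearly independent $z$-gradients at every point. There are an open set $\Omega\subseteq\mathbb R^m$ and a gauge $(\kappa,v)$ that is admissible for each $g_j$ at its zeros in $U\times\Omega$. Moreover $A^2:=\sup_x\mathbb E[\kappa(x,\xi)^2v(x,\xi)^2]<\infty$.

Fix a $C^1$ function $\chi$ with compact support in $\Omega$, such that $0\le\chi\le1$ and $\|\nabla\chi\|\le1$. Set

$$\varphi_\chi(x):=\int_{M(x)}\chi f\,\mathrm dz.$$

Let $F_I=F_I(x)$ be the set of points of $M(x)\cap\Omega$ whose set of active constraints is exactly $I$. It is a submanifold of codimension $|I|$. We denote by $\sigma$ its Hausdorff measure weighted by $f$. The sets $F_j$ are the *faces* and the sets $F_{ij}$ the *edges*.

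▶ **Lemma 6.** *Along every line, $\varphi_\chi$ is $C^2$, satisfies $|\dot\varphi_\chi|\le\sum_j\int_{F_j}v\,\mathrm d\sigma$, and*

$$\ddot\varphi_\chi=\sum_j\int_{F_j}\beta_j\,\mathrm d\sigma+\sum_{i<j}\int_{F_{ij}}\chi\,\frac{e_{ij}}{\sin\theta_{ij}}\,\mathrm d\sigma,\tag{4}$$

*where $|\beta_j|\le7\kappa v^2$ and $e_{ij}:=2w_iw_j-(w_i^2+w_j^2)\cos\theta_{ij}$.*

**Proof.** Let $H_\delta$ be smooth and non-increasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\delta,\infty)$. Put $\Pi(b):=\prod_jH_\delta(b_j)$ and $\varphi_\delta:=\int\chi f\,\Pi(g)\,\mathrm dz$. Write $\Pi_i,\Pi_{ij}$ for the partial derivatives of $\Pi$ evaluated at $g=(g_1,\dots,g_k)$. Then

$$\dot\varphi_\delta=\sum_i\int\chi f\,\Pi_i\dot g_i,\qquad\ddot\varphi_\delta=\sum_i\int\chi f\,\Pi_i\ddot g_i+\sum_{i,j}\int\chi f\,\Pi_{ij}\dot g_i\dot g_j.$$

The vector field $X_i:=\chi f\,w_i^2\nabla_zg_i$ is $C^1$ with compact support. Subtracting the identities $\int\operatorname{div}(\Pi_iX_i)=0$ removes the terms containing $\Pi_{ii}$:

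$$\ddot\varphi_\delta=\sum_i\int(-\Pi_i)(\operatorname{div}X_i-\chi f\ddot g_i)+\sum_{i\ne j}\int\Pi_{ij}\,\chi f\,\eta_i\eta_j\,(w_iw_j-w_i^2\cos\theta_{ij}).$$

By independence, $g_1,\dots,g_k$ can be used as part of a local coordinate system in $z$. In these coordinates one sees that, as $\delta\to0$,

$$-\Pi_if\,\mathrm dz\to\frac{\sigma|_{F_i}}{\eta_i},\qquad\Pi_{ij}f\,\mathrm dz\to\frac{\sigma|_{F_{ij}}}{\eta_i\eta_j\sin\theta_{ij}}\quad(i\ne j).$$

The convergence holds against continuous integrands with compact support in $\Omega$, locally uniformly in $t$. This proves the $C^2$ property, the first order bound and (4). Omitting the index $j$,

$$\beta=w^2\langle\nabla\chi,\nu\rangle+\frac\chi\eta\Big(2w\,\nabla^2g[(h,0),(0,\nu)]+w^2\big(\mathcal Lg-2\nabla_z^2g[\nu,\nu]\big)-\nabla_x^2g[h,h]\Big).$$

Admissibility, with polarization for the mixed derivative, gives $|\beta|\le v^2+(2+3+1)\kappa v^2\le7\kappa v^2$. ◀

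We will use two expressions for the edge coefficient. With $\omega_{ij}:=\|w_i\nu_j-w_j\nu_i\|^2$, direct expansion gives

$$e_{ij}=2w_iw_j\sin^2\theta_{ij}-\omega_{ij}\cos\theta_{ij},\tag{5}$$

$$e_{ij}=\tfrac12(w_i+w_j)^2(1-\cos\theta_{ij})-\tfrac12(w_i-w_j)^2(1+\cos\theta_{ij}).\tag{6}$$

# 4 Difference-of-convex structure

## 4.1 Bounding faces and edges

Let $a=(K,V)$ range over $\{2,4,8,\dots\}^2$. The open sets

$$\mathcal O_a:=\{q\in U\times\Omega:\ K/4<\kappa(q)<K,\ \ V/4<v(q)<V\}$$

cover $U\times\Omega$. For each zero $q_0\in\mathcal O_a$ of $g_j$, define

$$\ell_{j,q_0}(q):=\frac{\langle\nabla g_j(q_0),q-q_0\rangle}{\eta_j(q_0)}-2K\|q-q_0\|_V^2.$$

Let $P_a$ be the supremum of all these functions and of the zero function. With $\lambda:=1/(8K)$, we introduce the Moreau envelope

$$u_a(x,y):=\min_z\Big\{\tfrac12\|y-z\|^2+\lambda P_a(x,z)\Big\},\tag{7}$$

and set $\pi_a(x):=\mathbb P[u_a(x,\xi)>0]$.

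▶ **Lemma 7.** *The following assertions hold.*

**1.** *$P_a(x,z)=0$ whenever $z\in M(x)$.*

**2.** *For each $y$, the function $u_a(\cdot,y)$ is $(V/K)$-Lipschitz with values in $[0,K^{-2}]$, and $u_a(\cdot,y)+\frac14V^2\|\cdot\|^2$ is convex.*

**3.** *$\sum_a(KV)^s\pi_a(x)\le CA^s$ for $s=0,1,2$ and all $x\in U$.*

**Proof.** The linear part of $\ell=\ell_{j,q_0}$ has norm at most $\sqrt2$ with respect to $\|\cdot\|_V$. Hence $\ell(q)>0$ forces $\|q-q_0\|_V<1/K$. Since $(K,V)$ is admissible at $q_0$, Taylor's formula then gives $g_j(q)/\eta_j(q_0)\ge\ell(q)>0$. This proves 1.

Completing the square shows that $\max\{\ell,0\}$ is at most $1/(4K)$ and is $\sqrt2$-Lipschitz for $\|\cdot\|_V$. Both properties pass to $P_a$. They give the Lipschitz bound on $u_a$, and also its range because $0\le u_a\le\lambda P_a$.

The function $\lambda P_a+\frac14\|\cdot\|_V^2$ is a supremum of convex functions. So the expression minimized in (7) becomes jointly convex in $(x,z)$ after adding $\frac14V^2\|x\|^2$. Partial minimization preserves convexity, which proves 2.

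If $u_a(x,y)>0$, then $P_a(x,y)>0$. Thus $\|(x,y)-q_0\|_{v(q_0)}<1/\kappa(q_0)$ for some $q_0\in\mathcal O_a$. Definition 3 yields

$$\kappa(x,y)/2<K<8\kappa(x,y),\qquad v(x,y)/2<V<8v(x,y).$$

At most $16$ pairs $a$ satisfy these inequalities. Summing over them and taking expectations proves 3. ◀

Fix $a$ and $x$. For $|I|\in\{1,2\}$, let $F_I^a:=\{z\in F_I(x):(x,z)\in\mathcal O_a\}$ and

$$N_I:=F_I^a\times\Big\{\mu\in(0,\infty)^I:\sum_{l\in I}\mu_l<\lambda\Big\},\qquad T(z,\mu):=z+\sum_{l\in I}\mu_l\nu_l(x,z).$$

Put $s_I:=1$ on a face and $s_I:=\sin\theta_{ij}$ on an edge.

▶ **Lemma 8.** *The map $T$ is injective on the disjoint union of the sets $N_I$. At $y=T(z,\mu)$, with $\operatorname{Jac}T$ denoting the Jacobian, we have*

$$u_a(x,y)=\tfrac12\|y-z\|^2>0,\qquad f(y)\operatorname{Jac}T(z,\mu)\ge\tfrac12s_If(z).\tag{8}$$

**Proof.** For every $z'$,

$$\lambda P_a(x,z')\ge\sum_{l\in I}\mu_l\,\ell_{l,(x,z)}(x,z')\ge\langle y-z,z'-z\rangle-\tfrac14\|z'-z\|^2.$$

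So the objective in (7), evaluated at $z'$, is at least $\frac12\|y-z\|^2+\frac14\|z'-z\|^2$. As $P_a(x,z)=0$, the unique minimizer is $z$. Therefore $y$ determines $z$, then $I$, and then $\mu$ by linear independence. This proves injectivity and the first part of (8).

Let $S_l$ be the restriction of the bilinear form $\nabla_z^2g_l/\eta_l$ to the tangent space of $F_I$, and let $S:=\sum_l\mu_lS_l$. In tangential and normal coordinates the differential of $T$ is block triangular, and

$$\operatorname{Jac}T=s_I\,|\det(\mathrm{Id}+S)|.$$

Since $\|S\|_F\le\lambda K=\frac18$, we have $\log\det(\mathrm{Id}+S)\ge\operatorname{tr}S-\frac1{64}$. The normal space has dimension at most two, so $\operatorname{tr}S_l\ge\Delta_zg_l/\eta_l-2K$. Using (3),

$$\log\frac{f(y)\det(\mathrm{Id}+S)}{f(z)}\ge\sum_l\mu_l\Big(\frac{\mathcal Lg_l}{\eta_l}-2K\Big)-\frac1{64}-\frac{\lambda^2}2\ge-\frac38-\frac1{64}-\frac1{128}.$$

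The right-hand side exceeds $-\log2$. ◀

▶ **Proposition 9.** *For every $x\in U$,*

$$\sum_j\int_{F_j}v\,\mathrm d\sigma\le CA,\qquad\sum_j\int_{F_j}\kappa v^2\,\mathrm d\sigma+\sum_{i<j}\int_{F_{ij}}v^2\sin\theta_{ij}\,\mathrm d\sigma\le CA^2.$$

**Proof.** By Lemma 8 the sets $T(N_I)$ are disjoint subsets of $\{u_a(x,\cdot)>0\}$. The area formula gives

$$\frac\lambda2\sum_j\sigma(F_j^a)+\frac{\lambda^2}4\sum_{i<j}\int_{F_{ij}^a}\sin\theta_{ij}\,\mathrm d\sigma\le\pi_a(x).$$

The parts of the three integrals in the statement that lie in $\mathcal O_a$ are thus at most $16KV\pi_a$, $16K^2V^2\pi_a$ and $256K^2V^2\pi_a$. Sum over $a$ and apply Lemma 7(3). ◀

## 4.2 Variation of the control function in a given direction

By (4), (5) and Proposition 9, only the integral of $\omega_{ij}/\sin\theta_{ij}$ remains to be controlled. We define

$$\Psi_0(x):=\sum_aK^2\,\mathbb E[u_a(x,\xi)],$$

which is bounded by Lemma 7.

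▶ **Lemma 10.** *The function $\Psi_0$ is $CA$-Lipschitz. Along every line, in the sense of distributions,*

$$\ddot\Psi_0\ge\frac1{300}\sum_{i<j}\int_{F_{ij}}\frac{\omega_{ij}}{\sin\theta_{ij}}\,\mathrm d\sigma-CA^2.\tag{9}$$

**Proof.** Fix $a$ and $y$, and write $u(t):=u_a(x+th,y)$. Every zero of $u$ is a minimum. Lemma 7(2) therefore gives, for almost every $t$,

$$|\dot u|\le\frac VK\,\mathbf 1_{\{u>0\}},\qquad\ddot u\ge-\frac{V^2}2\,\mathbf 1_{\{u>0\}}.\tag{10}$$

Integrating the first inequality and using Lemma 7(3) proves the Lipschitz bound.

Suppose now that $y\in T(N_{ij})$ for some value of $t$. Consider the $C^1$ system

$$z+\mu_i\nu_i+\mu_j\nu_j=y,\qquad g_i=g_j=0,$$

where all functions are evaluated at $(x+th,z)$. Its differential in $(z,\mu)$ is invertible, because $\operatorname{Jac}T>0$. The other conditions defining $N_{ij}$ are open. By the implicit function theorem, the set of such pairs $(t,y)$ is open, and $(z,\mu)$ is a $C^1$ function on it.

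Put $\alpha_l:=\mu_l/\eta_l$, so that $y-z=\sum_l\alpha_l\nabla_zg_l$. Differentiating $g_l=0$ gives

$$\langle\nu_l,\dot z\rangle=-w_l,\qquad l=i,j.\tag{11}$$

From (8) we obtain $\dot u=-\langle y-z,\dot z\rangle=\sum_l\alpha_l\langle\nabla_xg_l,h\rangle$, which is $C^1$. Differentiate this expression once more. To eliminate the $\dot\alpha_l$, differentiate $y-z=\sum_l\alpha_l\nabla_zg_l$ and take the inner product with $\dot z$. The result is

$$\ddot u=\|\dot z\|^2+\sum_l\alpha_l\nabla^2g_l[(h,\dot z),(h,\dot z)]\ge\tfrac78\|\dot z\|^2-\tfrac18V^2.$$

The shortest solution of (11) has squared norm $\omega_{ij}/\sin^2\theta_{ij}$. Combining this with (10), we find for almost every $t$ that

$$\ddot u\ge-\frac{V^2}2\mathbf 1_{\{u>0\}}+\frac78\sum_{i<j}\frac{\omega_{ij}}{\sin^2\theta_{ij}}\,\mathbf 1_{T(N_{ij})}(y),\tag{12}$$

where $\omega_{ij}$ and $\theta_{ij}$ are evaluated at the minimizer $z$.

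Since $u$ is convex up to a quadratic, the singular part of its distributional second derivative is non-negative. So (12) also holds in the sense of distributions. Its right-hand side is Borel in $(t,y)$ and bounded below. We may therefore integrate against $f(y)\,\mathrm dy$, and (8) gives

$$\frac{\mathrm d^2}{\mathrm dt^2}\mathbb E[u_a]\ge-\frac{V^2}2\pi_a+\frac78\cdot\frac{\lambda^2}4\sum_{i<j}\int_{F_{ij}^a}\frac{\omega_{ij}}{\sin\theta_{ij}}\,\mathrm d\sigma.$$

Multiply by $K^2$ and sum over $a$. The negative terms total at most $CA^2$ in absolute value, by Lemma 7(3). The sets $F_{ij}^a$ cover $F_{ij}$, and $7K^2\lambda^2/32=7/2048>1/300$. This proves (9). ◀

## 4.3 Estimates for the probability function

None of the constants above depends on the dimension or on the degree of linear independence. We can therefore create independence by adding random variables.

▶ **Theorem 11.** *Let $\xi$ be as in Section 2.2, and let the finite or infinite family $(g_j)_{j\in J}$ satisfy Assumption 4. There is an absolute constant $C$ for which the following hold.*

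**1.** *The probability function (1) belongs to $\mathrm{DC}(CA)$.*

**2.** *Suppose in addition that, at every common zero of two constraints $i\ne j$,*

$$\nu_i+\nu_j\ne0\quad\text{and}\quad\max_{l=i,j}\frac{\|\nabla_xg_l\|}{\eta_l}\le\max\{v_i,v_j\}\,\|\nu_i+\nu_j\|.\tag{13}$$

*Then $\varphi-CA^2\|\cdot\|^2$ is concave. If (13) holds with $\nu_i-\nu_j$ in place of $\nu_i+\nu_j$, then $\varphi+CA^2\|\cdot\|^2$ is convex.*

**Proof.** ▷ *Claim 1. Under Assumption 5 the conclusions hold for $\varphi_\chi$, with (13) required on $U\times\Omega$ for the common weight $v$.*

Lemma 6 and Proposition 9 show that $\varphi_\chi$ is $CA$-Lipschitz. Together with (5) and (9), they give along every line

$$|\ddot\varphi_\chi|\le CA^2+\sum_{i<j}\int_{F_{ij}}\frac{\omega_{ij}}{\sin\theta_{ij}}\,\mathrm d\sigma\le CA^2+300\,\ddot\Psi_0.$$

This is assertion 1, with $\Psi=300\Psi_0$.

Under (13) we have $(w_i+w_j)^2\le8v^2(1+\cos\theta_{ij})$. Hence $e_{ij}\le4v^2\sin^2\theta_{ij}$ by (6), and Proposition 9 gives $\ddot\varphi_\chi\le CA^2$. With the other sign, (6) gives $e_{ij}\ge-4v^2\sin^2\theta_{ij}$ and $\ddot\varphi_\chi\ge-CA^2$.

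▷ *Claim 2. The theorem holds for finite families.*

Put $\kappa:=\max_j\kappa_j$ and $v:=\max_jv_j$. Append to $\xi$ an independent standard Gaussian vector in $\mathbb R^k$. The enlarged density still satisfies the hypothesis of Section 2.2. For $\varepsilon>0$ the functions

$$g_j^\varepsilon(x,z,\zeta):=g_j(x,z)+\varepsilon\zeta_j$$

have linearly independent gradients in $(z,\zeta)$ everywhere.

Let $U'$ be open and convex with compact closure in $U$, and let $\Omega\subseteq\mathbb R^{m+k}$ be an open ball. We show that, for small $\varepsilon$, the gauge $(2\kappa,2v)$ is admissible for each $g_j^\varepsilon$ at its zeros in $U'\times\Omega$.

Otherwise there are an index $j$, a sequence $\varepsilon_r\to0$ and offending zeros $(q_r,\zeta_r)$ converging to some $(q,\zeta)$. Then $g_j(q)=0$. Conditions a and b hold strictly at $q$ for the doubled pair, so they hold at $(q_r,\zeta_r)$ for large $r$. For condition c, the Hessian is unchanged. For large $r$, the ball attached to $(q_r,\zeta_r)$ projects into $\{\|\cdot-q\|_{v(q)}\le1/\kappa(q)\}$, and the required bound is weaker than the one known there. This is a contradiction. The same compactness argument transfers either version of (13), with weight $2v$.

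Now let $U'$ increase to $U$ and let $\Omega$ be the centred ball of radius $R+3$, with $R\to\infty$. Take $\chi=1$ on the ball of radius $R$, and let $\varepsilon\to0$ fast enough for Claim 1 to apply. Each zero set of $g_j(x,\cdot)$ is a regular hypersurface, so it has probability zero. The resulting functions $\varphi_\chi$ therefore converge pointwise to $\varphi$. Both conclusions pass to the limit.

▷ *Claim 3. The theorem holds for arbitrary families.*

By Lindelöf's theorem, countably many of the open sets $\{g_j>0\}\subseteq U\times\mathbb R^m$ have the same union as all of them. So $\varphi$ is a decreasing limit of probability functions of finite subfamilies. Their constants (2) are at most $A$, and the conclusions again pass to the limit. ◀

The next corollary constructs gauges from bounds on derivatives. It also allows singular boundaries.

▶ **Corollary 12.** *Let $g_1,\dots,g_k$ be $C^2$, let $\xi$ be as in Section 2.2 and let $c\ge1$. For each $j$, let $B_j\ge1$ be a function on $U\times\mathbb R^m$ that dominates $\|\nabla g_j\|$, $\|\nabla^2g_j\|_F$ and $|\mathcal Lg_j|$, with $\log B_j$ being $c$-Lipschitz. Let $D_j$ be of one of two types:*

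- *(R) $D_j\ge1$, $\log D_j$ is $c$-Lipschitz, and $D_j\eta_j\ge1$ on the zero set of $g_j$;*
- *(S) $D_j=1/\eta_j\in(0,\infty]$.*

*If $A_0^2:=\sup_x\mathbb E[\max_j(B_jD_j)^4(x,\xi)]<\infty$, then $\varphi\in\mathrm{DC}(Cc^2A_0)$.*

**Proof.** For type (R), take $\kappa_j=v_j=16cB_jD_j$. The balls in Definitions 2 and 3 have Euclidean radius at most $1/(16c)$. On them $B_j$ and $B_jD_j$ change by a factor of at most $e^{1/8}$. So this is a gauge, admissible at the zeros of $g_j$.

For type (S), add one independent standard Gaussian coordinate $\zeta$ and replace $g_j$ by $g_j+\varepsilon\zeta$, with $0<\varepsilon\le1$. Put

$$\tilde B:=(2+|\zeta|)B_j,\qquad\tilde\eta:=(\eta_j^2+\varepsilon^2)^{1/2},\qquad\kappa_j=v_j:=16c\tilde B/\tilde\eta.$$

The function $\tilde B$ dominates the same three quantities for the new constraint, and $\log\tilde B$ is $2c$-Lipschitz. The balls have radius at most $\tilde\eta/(16c\tilde B)\le1/(16c)$. On them $\tilde B$ changes by a factor of at most $e^{1/8}$, and $\tilde\eta$ changes by at most $\tilde\eta/8$. So this is a gauge, admissible everywhere.

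The constant (2) is at most $Cc^2A_0$, uniformly in $\varepsilon$. Finiteness of $A_0$ implies that $\eta_j(x,\xi)>0$ almost surely for type (S), so $\mathbb P[g_j(x,\xi)=0]=0$. Apply Theorem 11 and let $\varepsilon\to0$. ◀

# 5 Illustrative examples

In this section $\xi$ is standard Gaussian.

## 5.1 Polynomial and quadratic situation

▶ **Corollary 13.** *Let $g_1,\dots,g_k$ be polynomials in $(x,z)$ of degree at most $d$. Assume that, for all $j$ and $x\in U$,*

$$1+\sum_{l=1}^d\mathbb E\|\nabla^lg_j(x,\xi)\|_F^2\le b^2.$$

*Let $r\ge5$, and suppose that each constraint satisfies one of the following conditions:*

- *(R) $\|\nabla_zg_j\|\ge1$ on its zero set in $U\times\mathbb R^m$;*
- *(S) $\mathbb P[\|\nabla_zg_j(x,\xi)\|\le t]\le t^r$ for all $t>0$ and $x\in U$.*

*Then, for all dimensions $m$ and $n$,*

$$\varphi\in\mathrm{DC}\big(C_d\,b^2\log^d(ek)\,k^{2/r}\big).\tag{14}$$

*The factor $k^{2/r}$ can be omitted if all constraints satisfy (R).*

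**Proof.** Define

$$B_j^2:=1+\sum_{l\ge1}\|\nabla^lg_j\|_F^2+\sum_{l\ge0}\|\nabla^l\mathcal Lg_j\|_F^2.$$

Then $\|\nabla B_j\|\le B_j$. The operator $\mathcal L$ multiplies the Hermite component of degree $i$ by $-i$, so $\|B_j(x,\xi)\|_{L^2}\le C_db$.

For $s\ge2$, a polynomial $P$ of degree at most $d$ satisfies $\|P(\xi)\|_{L^s}\le(s-1)^{d/2}\|P(\xi)\|_{L^2}$ [4, Theorem 5.10]. By Minkowski's inequality the same holds for $B_j$. Taking $s=36\log(ek)$ gives

$$\|\max_jB_j\|_{L^{36}}\le k^{1/s}\max_j\|B_j\|_{L^s}\le C_d\,b\log^{d/2}(ek).$$

Take $D_j=1$ for type (R) and $D_j=1/\eta_j$ for type (S). For $t\ge1$ we have $\mathbb P[\max_jD_j>t]\le kt^{-r}$, whence $\|\max_jD_j\|_{L^{9/2}}\le Ck^{1/r}$. Since $\frac1{36}+\frac29=\frac14$, Hölder's inequality and Corollary 12 conclude the proof. ◀

For the non-convex quadratic constraints of [21], condition (S) follows from a rank condition. Let $\nabla_zg=Qz+c$, where $Q$ has eigenvalues $\lambda_i$, and suppose that $\|Q\|_F^2\ge r\|Q\|^2$. Diagonalization and the concavity of the logarithm give, for $s>0$,

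$$\mathbb E\,e^{-s\|Q\xi+c\|^2}\le\prod_i(1+2s\lambda_i^2)^{-1/2}\le\big(1+2s\|Q\|_F^2/r\big)^{-r/2}.$$

Markov's inequality with $s=r/(2t^2)$ yields

$$\mathbb P[\|Q\xi+c\|\le t]\le\big(\sqrt e\,t/\|Q\|_F\big)^r.$$

So (S) holds under the normalization $\|Q\|_F\ge2$, whatever the signs of the eigenvalues. If $r\ge\log k$, the constant in (14) is polylogarithmic in $k$.

For integers $r\ge5$ the exponent $2/r$ cannot be lowered. Take $m=r$ and $g_j=x-\|z-a_j\|^2$, where the $a_j$ form a net of mesh $C_rk^{-1/r}$ in the centred ball of radius $2\sqrt r$. Then $b\le C_r$ and $\varphi(0)=1$, while $\varphi(x)\le\frac14$ for some $x$ of order $k^{-2/r}$.

## 5.2 Linear case

Let $g_j=c_j^{\mathsf T}z-d_j(x)$, where $\|c_j\|=1$ and $d_j$ is $C^2$ with $\|\nabla d_j\|,\|\nabla^2d_j\|\le1$. The pair $\kappa_j=2+|c_j^{\mathsf T}z|$, $v_j=1$ is an admissible gauge, and

$$A^2=\mathbb E\max_j\big(2+|c_j^{\mathsf T}\xi|\big)^2\le C\log(ek).$$

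The Lipschitz part of Theorem 11 is then Nazarov's bound, up to a constant. Its order is attained by $\varphi(x)=\Phi(x)^k$.

## 5.3 General smooth and convex cases

▶ **Corollary 14.** *Let $(g_j)_{j\in J}$ be any family of $C^2$ functions with $\|\nabla g_j\|,\|\nabla^2g_j\|\le ce^{c\|z\|}$ on $U\times\mathbb R^m$, for a common $c\ge1$.*

**1.** *If $\|\nabla_zg_j\|\ge c^{-1}e^{-c\|z\|}$ on the zero set of each $g_j$, then $\varphi$ is Lipschitz and DC on $U$.*

**2.** *If each $g_j$ is convex in $z$ and $g_j(x,0)\le-1/c$ on $U$, then $\varphi-\rho\|\cdot\|^2$ is concave for some $\rho>0$.*

**Proof.** For 1, the pair $\kappa_j=v_j=c_1e^{4c\|z\|}$ is an admissible gauge when $c_1$ is large in terms of $c$ and $m$. All its Gaussian moments are finite.

For 2, convexity gives $\langle\nabla_zg_j,z\rangle\ge1/c$ at every zero of $g_j$. This implies the hypothesis of 1, and also $\langle\nu_j,z\rangle\ge c^{-2}e^{-c\|z\|}$. Hence $\|\nu_i+\nu_j\|\ge c^{-2}e^{-2c\|z\|}$ at common zeros. Since $\|\nabla_xg_j\|/\eta_j\le c^2e^{2c\|z\|}$ there, (13) holds once $c_1\ge c^4$. ◀

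## 5.4 Concluding observations

The three structures considered in [21] can be combined freely.

▶ **Corollary 15.** *Let $g_1,\dots,g_k$ be $C^2$. Suppose that each of them is of one of the following forms:*

- *quadratic in $z$, with $\nabla_z^2g_j$ of rank at least $5$ at $\bar x$;*
- *affine in $z$, with $\nabla_zg_j\ne0$ at $\bar x$;*
- *convex in $z$ with $g_j(\bar x,0)<0$, and satisfying the growth bound of Corollary 14 near $\bar x$.*

*Then $\varphi$ is Lipschitz and DC near $\bar x$.*

**Proof.** Apply Corollary 12 on a small ball around $\bar x$, with $B_j$ exponential in $\|z\|$. The affine and convex constraints are of type (R), with $D_j$ exponential. For a quadratic constraint, the fifth singular value of its matrix is bounded below near $\bar x$. Hence $\mathbb P[\eta_j\le t]=O(t^5)$ uniformly, and $1/\eta_j$ is bounded in $L^{9/2}$. Hölder's inequality gives $A_0<\infty$. ◀

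We do not claim that rank $5$ is optimal, but some condition is needed. For $g=(z_1-1)(z_2-1)-x$ and $x\ne0$,

$$\varphi'(x)=\int_{\mathbb R}\Phi'(1+s)\,\Phi'(1+x/s)\,\frac{\mathrm ds}{|s|}.$$

By Fatou's lemma this tends to infinity as $x\to0$, so $\varphi$ is not Lipschitz near $0$. The example satisfies condition (65) of [21], so Corollary 32 there also needs a further hypothesis.

The function $\Psi$ cannot be dropped from Theorem 11. The constraints $z-x_1\le0$, $z-x_2\le0$ and $-z\le0$ give

$$\varphi(x)=\max\big\{\Phi(\min\{x_1,x_2\})-\tfrac12,\,0\big\},$$

which has both concave and convex kinks in every neighbourhood of $0$.

The order $A^2$ of the quadratic term is also necessary. For $A\ge1$ the constraint $z-\sin(Ax)\le0$ has the constant gauge $(1,A)$. The total variation of $\varphi'$ on $[0,1]$ is then of order $A^2$.

Finally, the DC class itself cannot be narrowed within vector spaces.

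▶ **Proposition 16.** *Near any point, every DC function is a constant plus a difference of two probability functions satisfying Assumption 4, with $m=1$ and possibly infinite families.*

**Proof.** It suffices to represent $\beta:=\frac12+\psi(\bar x)-\psi$, with $\psi$ convex, as one probability function. On a small ball $U$ around $\bar x$, the function $\beta$ is the infimum of its supporting affine functions $\ell_j$. These have bounded slopes and, if $U$ is small enough, take values in $[\frac14,\frac34]$ on $U$. The constraints $g_j=\Phi(z)-\ell_j(x)$ then have a common constant admissible gauge. Their probability function is $\inf_j\ell_j=\beta$. ◀

# 6 Algorithmic illustration

## 6.1 Description of the problem

Let $\varphi\in\mathrm{DC}(A)$ with $A\ge1$, let $c$ be a convex $1$-Lipschitz cost, and let $\bar\mu\ge1$. We consider the penalized objective

$$\Theta(x):=c(x)+\bar\mu\max\{p-\varphi(x),0\}.$$

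Fix a starting point $x_0$ and tolerances $0<\delta\le1/A$ and $0<\varepsilon\le1$. Assume that $\Delta:=\Theta(x_0)-\inf_U\Theta$ is finite. Assume also that $U$ contains the closed ball of radius $\delta$ around every point of $\{\Theta\le\Theta(x_0)\}$.

A point $x$ is *$(\delta,\varepsilon)$-stationary* if the convex hull of $\bigcup_{\|x'-x\|\le\delta}\partial^{\mathsf C}\Theta(x')$ contains a vector of norm at most $\varepsilon$.

An oracle call at $(x,h)$ returns $\Theta(x)$ and some $s\in\partial^{\mathsf C}\Theta(x)$ with $\langle s,h\rangle\ge\Theta'(x;h)$. At a point of differentiability the gradient qualifies.

## 6.2 Solution algorithm

The method is that of Kong and Lewis [8], which builds on [23]. We replace their bisection by a grid. It does not use the function $\Psi$.

Put $L:=5\bar\mu A$ and $N:=\lceil16L/\varepsilon\rceil$. Start from $x=x_0$ and any $s\in\partial^{\mathsf C}\Theta(x)$. While $\|s\|>\varepsilon$, set $h:=-s/\|s\|$ and do the following.

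1. If $\Theta(x+\delta h)\le\Theta(x)-\delta\varepsilon/4$, move to $x+\delta h$ and take a new subgradient $s$ there.
2. Otherwise call the oracle at $(x+i\delta h/N,h)$ for $0\le i<N$. Keep an answer $s'$ maximizing $\langle s',h\rangle$, and replace $s$ by the shortest vector of the segment $[s,s']$.

▶ **Corollary 17.** *Under the assumptions of Section 6.1, the method stops at a $(\delta,\varepsilon)$-stationary point. The number of oracle calls is at most*

$$C\Big(1+\frac\Delta{\delta\varepsilon}\Big)\Big(\frac{\bar\mu A}\varepsilon\Big)^3.$$

**Proof.** The function $\Theta$ is $L$-Lipschitz. With $\psi:=\Psi+A^2\|\cdot-x\|^2$, we have

$$\Theta=\big(c+\bar\mu\max\{p-\varphi+\psi,\psi\}\big)-\bar\mu\psi.$$

Both terms are convex, and both are $L$-Lipschitz on $[x,x+\delta h]$. So the right derivative of $\Theta$ along this segment has total variation at most $4L$. Its average over the grid differs from its mean by at most $4L/N\le\varepsilon/4$.

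In step 2 the mean exceeds $-\varepsilon/4$. Hence $\langle s',h\rangle>-\varepsilon/2$, which implies $\langle s',s\rangle\le\|s\|^2/2$. With $\tau:=\|s\|^2/(8L^2)$,

$$\|s+\tau(s'-s)\|^2\le\|s\|^2-\frac{\|s\|^4}{16L^2}.$$

So each execution of step 2 raises $\|s\|^{-2}$ by at least $1/(16L^2)$. There are at most $1+16L^2/\varepsilon^2$ consecutive executions of step 2, and at most $4\Delta/(\delta\varepsilon)$ executions of step 1. Each costs at most $N+1$ calls. Throughout, $s$ belongs to the convex hull defining stationarity. ◀

This count concerns exact oracle calls and excludes the numerical integration within each call. For the polynomial systems of Corollary 13, with $d$ and $b$ fixed and either condition (R) throughout or $r\ge\log k$, the constant $A$ is polylogarithmic in $k$ and independent of $m$ and $n$.
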